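\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\textbf{How to Make a Characteristic-Dependent Linear Rank Inequality Fail by the Largest Possible Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A linear inequality between ranks of sums of subspaces can be written with nonnegative coefficients on both sides. If it holds in some characteristics only, one can ask by what factor its left side may exceed its right side in the remaining ones. When each term on the left involves at most $k$ variables, this factor is at most $k$. We prove that the bound is sharp. For all integers $t,k\geq2$ and every $\varepsilon>0$, some inequality of this kind holds in the characteristics dividing $t$ and fails by a factor $k-\varepsilon$ in all the others, and a second one does the reverse. The number of variables depends on $t$, $k$ and $\varepsilon$. If the counterexample must lie in a $k$-dimensional space over a fixed finite field, the largest factor has order $k/\log k$. With a binary matrix of determinant one as a guide, the method gives inequalities, again with at most $k$ variables in each left term, that hold over every field and fail for Shannon entropies by a factor $\Omega(k/\log^{5}k)$. We also obtain index coding problems whose linear broadcast rate is at most $2+\varepsilon$ in either chosen class of characteristics and at least $1/\varepsilon$ in the other.

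\medskip
\noindent\textbf{Keywords:} Linear rank inequality, field characteristic, binary matrix, rank metric, index coding.

\noindent\textbf{\footnotesize Subject Classification: 68P30}

\section{Introduction}

The dimensions of the sums of finitely many subspaces obey linear constraints. Those that do not depend on the field are the \emph{linear rank inequalities}. They include all information inequalities, and also others, such as Ingleton's \cite{Ing}, which Shannon entropy can violate \cite{HRSV}. A \emph{characteristic-dependent linear rank inequality} is required to hold only in certain characteristics. Such inequalities are used to bound linear network codes over specific fields.

The first examples are due to Blasiak, Kleinberg and Lubetzky \cite{BKL}. Further ones were found by Dougherty, Freiling and Zeger \cite{DFZ}, and, for finite and co-finite sets of primes, by Freiling \cite{Fre}, Das and Rai \cite{DR}, and Pe\~na and Sarria \cite{PS1}. In \cite{PS2}, Pe\~na and Sarria start from a binary matrix whose rank drops by one in the characteristics dividing an integer $t$, and turn it into a pair of inequalities, one for each side of this condition. B\'erczi et al.\ \cite{Ber} derive such inequalities from tensor products of matroids.

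These results show that rank functions differ between characteristics. We ask how much they differ. Large gaps between coding rates are known \cite{LS,BKL,PS1}, but a code must meet its decoding constraints exactly. Those gaps therefore leave open whether a rank function in one characteristic can always be imitated in another, up to a constant factor on every set of variables. Excluding this calls for inequalities that fail by a large factor when all their terms, the error terms included, are counted.

\textbf{Organization of the work and contributions.} Section \ref{sec:main} defines the factor by which an inequality fails, and Subsection \ref{sub:results} states the results. Theorem \ref{thm:width} shows that the supremum of this factor is exactly $k$ when the left terms have at most $k$ variables and the total number of variables is unrestricted. Consequently, in the worst case, the best imitation of a rank function on sets of at most $k$ variables is the trivial one, which keeps only the largest individual dimension. Theorem \ref{thm:dim} finds the order of the factor in dimension $k$ over a fixed finite field. Theorem \ref{thm:ent} uses a guide matrix that is invertible over every field but almost singular over the reals, and comes within a polylogarithmic factor of the bound $k$ for entropies. The remaining subsections contain the proofs.

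Several ingredients are known. The graphs of Step A are variants of those of Frankl and Wilson \cite{FW}, Alon \cite{Alon}, and Lubetzky and Stav \cite{LS}, and we analyze them by symmetrization \cite{MP}. The last paragraph of the proof of Claim \ref{cl:graph} is a subspace form of the product bound for the minrank of a graph and its complement; see \cite{Pee,LS,BC}. Amplification by products is used in \cite{BKL}, and the comparison of diagonals with edges in Step B is in the spirit of Enflo \cite{Enf}. Almost singular binary matrices were studied by Graham and Sloane \cite{GS}.

\section{Entropy, Rank and the Factor of Failure}\label{sec:main}

Let $(A_i)_{i\in I}$ be a finite family of subspaces of a finite-dimensional vector space. For $S\subseteq I$ we write $A_S=\sum_{i\in S}A_i$ and $\HH(A_S)=\dim A_S$. The map $S\mapsto\HH(A_S)$ is a \emph{rank function}. Commas stand for sums of subspaces, and $\HH(A\mid B)=\HH(A,B)-\HH(B)$. We freely use the chain rule and the fact that conditioning does not increase $\HH$. For random variables, $\HH(A_S)$ is the joint Shannon entropy in bits. We put $[n]=\{1,\ldots,n\}$ and $\mathbb{N}=\{0,1,\ldots\}$. The canonical basis vectors are $e_1,e_2,\ldots$, and $|z|$ is the sum of the entries of $z\in\mathbb{N}^{\tau}$.

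\begin{defn}
An \emph{inequality} is an expression
\begin{equation}\label{eq:form}
\sum_{S}\alpha_S\HH(A_S)\leq\sum_{S}\beta_S\HH(A_S),\qquad\alpha_S,\beta_S\geq0,
\end{equation}
where $S$ runs over the nonempty subsets of $I$.

- It \emph{holds over} a field $\K$ if every family of subspaces over $\K$ satisfies it.

- It has \emph{width} $k$ if $\alpha_S=0$ whenever $|S|>k$.

- It \emph{fails by a factor} $D$ on a family if its left side is positive and at least $D$ times its right side. It fails by a factor $D$ \emph{over} $\F$ if this happens for some family of subspaces over $\F$.
\end{defn}

Every homogeneous linear inequality takes the form (\ref{eq:form}) once its negative terms are moved across.

\begin{example}
Ingleton's inequality has width $3$, since it reads
\begin{multline*}
\HH(A_1)+\HH(A_2)+\HH(A_3,A_4)+\HH(A_1,A_2,A_3)+\HH(A_1,A_2,A_4)\\
\leq\HH(A_1,A_2)+\HH(A_1,A_3)+\HH(A_1,A_4)+\HH(A_2,A_3)+\HH(A_2,A_4).
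\end{multline*}
\end{example}

\subsection{Producing inequalities: How large the factor can be}\label{sub:results}

Fix an integer $t\geq2$. From now on, $\cK$ is either of the following classes:

(i) the fields whose characteristic divides $t$;

(ii) the fields whose characteristic does not divide $t$, including those of characteristic zero.

\noindent The other class is denoted by $\cF$. Every statement below applies to both choices. Our main result is the following.

\begin{thm}\label{thm:width}
For every integer $k\geq2$ and every $\varepsilon>0$, there is an inequality of width $k$ that holds over every field in $\cK$ and fails by a factor $k-\varepsilon$ over every field in $\cF$.

An inequality of width $k$ that holds over at least one field cannot fail by a factor greater than $k$, either on subspaces or on random variables.
\end{thm}

The counterexamples in Theorem \ref{thm:width} have large dimension. Pe\~na and Sarria \cite{PS2} point out that their inequalities hold in all characteristics when the ambient dimension is small. The next theorem measures how much dependence on the characteristic a given dimension allows.

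\begin{thm}\label{thm:dim}
There is a constant $C_t$ such that, for every sufficiently large $k$, some inequality of width $k$ holds over every field in $\cK$ and, for every $\F\in\cF$, fails by a factor $k/(C_t\log k)$ on subspaces of $\F^k$.

If $\F$ is finite, an inequality of any width that holds over at least one field cannot fail on subspaces of $\F^k$ by a factor greater than $k/\log_{|\F|}(k+1)$.
\end{thm}

A binary matrix of determinant one distinguishes no characteristics. It can nevertheless serve as a guide for separating all fields from entropy.

\begin{thm}\label{thm:ent}
There is a constant $C$ such that, for every sufficiently large $k$, some inequality of width $k$ holds over every field and fails by a factor $k/(C\log^5k)$ on random variables that are functions of $k$ independent fair bits.
\end{thm}

For any rank function $f$, the function $S\mapsto\max_{i\in S}f(\{i\})$ is a nonnegative combination of rank functions over any field we like. It is at most $f$, and it is at least $f/k$ on sets of size at most $k$. In general nothing better survives a change of characteristic.

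\begin{cor}\label{cor:approx}
Let $k\geq2$, $0<\varepsilon<1$ and $\F\in\cF$. There is a rank function $f$ over $\F$ with the following property. If $f'\leq f$ is a nonnegative combination of rank functions over fields in $\cK$, then $f'(S)\leq f(S)/(k-\varepsilon)$ for some $S$ with $|S|\leq k$ and $f(S)>0$.
\end{cor}

The factor can also be made polynomial in the number of variables.

\begin{cor}\label{cor:vars}
There is $\gamma=\gamma(t)>0$ such that, for every sufficiently large $n$, some inequality in $n$ variables holds over every field in $\cK$ and fails by a factor $n^{\gamma}$ over every field in $\cF$.
\end{cor}

The proof of Theorem \ref{thm:width} shows that the rank metric alone detects the characteristic, even under distortion.

\begin{cor}\label{cor:metric}
For every prime $p$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $\Psi$ map the $n\times n$ matrices over $\F_p$ to matrices of some fixed size over a field of characteristic other than $p$. If, for some $\lambda>0$ and all $U,U'$,
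\[
\rank(U-U')\leq\lambda\rank\left(\Psi(U)-\Psi(U')\right)\leq D\rank(U-U'),
\]
then $D\geq n^{\gamma}$.
\end{cor}

Our last consequence concerns coding. An \emph{index coding problem} has one receiver for each message. The receiver demands that message and knows a prescribed subset of the others. A linear code over $\K$ takes the messages in $\K^{r'}$ and broadcasts a linear function of them in $\K^{r''}$, from which every receiver must be able to decode. Its \emph{broadcast rate} is $r''/r'$.

\begin{cor}\label{cor:index}
For every $\varepsilon>0$ there is an index coding problem that has a linear code of broadcast rate at most $2+\varepsilon$ over every field in $\cF$, while every linear code over a field in $\cK$ has broadcast rate at least $1/\varepsilon$.
\end{cor}

The constant $2$ cannot be lowered. A rate below $2$ forces every receiver to know all the other messages, and then their sum is a code of rate $1$ over every field. In the unbounded separations of \cite{LS,BKL}, the rate over the favourable field also tends to infinity.

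\subsection{Proof of Theorem \ref{thm:width}}

We begin with the upper bound. Let $f(S)=\HH(A_S)$, for subspaces or for random variables, and put $f'(S)=\max_{i\in S}f(\{i\})$. Then $f'$ is the integral over $\theta>0$ of the function that is $1$ if $S$ meets $\{i:f(\{i\})>\theta\}$ and $0$ otherwise. Over any field, each of these functions is the rank function of a family of subspaces of a line. Hence $f'$ satisfies (\ref{eq:form}), and width $k$ gives
\[
\sum\alpha_Sf(S)\leq k\sum\alpha_Sf'(S)\leq k\sum\beta_Sf'(S)\leq k\sum\beta_Sf(S).
\]

The construction has three steps:

\textbf{A. Finding a polynomial and a graph.}

\textbf{B. Characteristic-dependent inequalities between distances.}

\textbf{C. Inequalities of width $k$.}

\medskip
\textbf{A. Finding a polynomial and a graph:} Let $\tau,s,u$ be positive integers with $s\mid u$, and let $Z\subseteq\{0,\ldots,u\}^{\tau}\setminus\{0\}$. Write $X^z=\prod_{\sigma}X_{\sigma}^{z_{\sigma}}$, and let $\mm$ be the ideal $(X_1-1,\ldots,X_{\tau}-1)$ of $\K[X_1,\ldots,X_{\tau}]$. We say that $Z$ has \emph{order $s$ over $\K$} if there are $\lambda_z\in\K$ with
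\begin{equation}\label{eq:order}
\sum_{z\in Z\cup\{0\}}\lambda_zX^z\in\mm^s,\qquad\lambda_0=1.
\end{equation}
Binary matrices supply such sets. For a $\tau\times\tau$ binary matrix $G$, put
\[
Z(G,s)=\{e_1+G\nu:\nu\in\mathbb{N}^{\tau},\ |\nu|<s\}\subseteq\{0,\ldots,s\}^{\tau}\setminus\{0\}.
\]

\begin{claim}\label{cl:guide}
If $\det G\neq0$ in $\K$, then $Z(G,s)$ has order $s$ over $\K$.
\end{claim}

\begin{proof}
We have $X^{Ge_{\sigma}}-1\equiv\sum_{\sigma'}G_{\sigma'\sigma}(X_{\sigma'}-1)$ modulo $\mm^2$. As $G$ is invertible, these $\tau$ elements span $\mm/\mm^2$. The products of $j$ of them therefore span $\mm^j/\mm^{j+1}$. It follows that the monomials $X^{G\nu}$ with $|\nu|<s$ span $\K[X]/\mm^s$. In this ring $X_1$ is a unit. Write $X_1^{-1}$ as a combination of those monomials and multiply by $X_1$ to obtain (\ref{eq:order}).
\end{proof}

We now attach a graph to $Z$. Put
\[
T=[\tau]\times[2u],\qquad q=\frac{6|T|}{s},\qquad m=q|T|=\frac{24\tau^2u^2}{s}.
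\]
The vertex set is $\Gamma=[q]^T$, of size $N$. For $i,j\in\Gamma$, let $d(i,j)\in\mathbb{N}^{\tau}$ have as its $\sigma$-th entry the number of coordinates in $\{\sigma\}\times[2u]$ where $i$ and $j$ differ. We join $i$ and $j$, and write $i\sim j$, when $d(i,j)\in Z$. The graph is undirected and has no loops. Let $\Gamma(i)$ be the set of neighbours of $i$, and put $\rho=2^{-s}N$.

\begin{claim}\label{cl:graph}
If $Z$ has order $s$ over $\K$, then all subspaces $(A_i)_{i\in\Gamma}$ over $\K$ satisfy
\[
\sum_{i\in\Gamma}\HH\left(A_i\mid A_{\Gamma(i)}\right)\leq\rho\,\HH(A_{\Gamma}).
\]
\end{claim}

\begin{proof}
First choose $\mu$ with $u\leq\mu\leq2u$ such that $\binom{\mu}{n}\neq0$ in $\K$ for $0\leq n\leq\mu$. In characteristic zero take $\mu=u$. In characteristic $p$, let $p^a$ be the largest power of $p$ not exceeding $u$, and let $\mu+1$ be the least multiple of $p^a$ greater than $u$. Then $\mu<p^{a+1}$ and the last $a$ digits of $\mu$ in base $p$ equal $p-1$, so Lucas' theorem gives the required property.

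A set $Y\subseteq[\tau]\times[\mu]$ has \emph{type} $z$ if it has $z_{\sigma}$ elements in $\{\sigma\}\times[\mu]$ for each $\sigma$. Abbreviate $\binom{z}{w}=\prod_{\sigma}\binom{z_{\sigma}}{w_{\sigma}}$ and $\binom{\mu}{z}=\prod_{\sigma}\binom{\mu}{z_{\sigma}}$. For $b\in T$, let $J_b$ be the $N\times N$ matrix whose $(i,j)$ entry is $1$ if $i$ and $j$ agree outside $b$, and $0$ otherwise. These matrices commute, and $J_W=\prod_{b\in W}J_b$ has rank $N/q^{|W|}$. Define
\[
E_z=\binom{\mu}{z}^{-1}\sum_{Y\text{ of type }z}\ \prod_{b\in Y}(\mathrm{Id}-J_b),\qquad B=\sum_{z\in Z\cup\{0\}}\lambda_zE_z.
\]
The product over $Y$ is supported on the pairs that differ exactly on $Y$. Thus $B_{ii}=1$, and $B_{ij}=0$ when $i\neq j$ are not adjacent.

Next expand the products. A set $W$ of type $w$ lies in exactly $\binom{\mu}{z}\binom{z}{w}/\binom{\mu}{w}$ sets of type $z$. Hence
\[
B=\sum_{W\subseteq[\tau]\times[\mu]}(-1)^{|W|}\binom{\mu}{w}^{-1}\left(\sum_z\lambda_z\binom{z}{w}\right)J_W,
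\]
where $w$ is the type of $W$. The inner sum is the coefficient of $\prod_{\sigma}(X_{\sigma}-1)^{w_{\sigma}}$ in the polynomial (\ref{eq:order}), so it vanishes when $|W|<s$. The column space of $B$ is therefore contained in the sum of the column spaces of the $J_W$ with $|W|=s$. This gives
\[
\rank B\leq\binom{|T|}{s}\frac{N}{q^s}\leq\left(\frac{3|T|}{sq}\right)^sN=\rho.
\]

Finally, let $A_i'$ be a complement of $A_i\cap A_{\Gamma(i)}$ in $A_i$, so that $\dim A_i'=\HH(A_i\mid A_{\Gamma(i)})$. The map $(v_j)_j\mapsto(\sum_jB_{ij}v_j)_i$ on $(A_{\Gamma})^N$ has rank $\rank B\cdot\HH(A_{\Gamma})$. It is injective on $\bigoplus_jA_j'$, because $\sum_jB_{ij}v_j=0$ puts $v_i$ in $A_i'\cap A_{\Gamma(i)}=0$. The claim follows.
\end{proof}

The counterexamples come from vectors attached to the vertices. Let $x_i\in\{0,1\}^{T\times[q]}=\{0,1\}^m$ be the indicator vector of $\{(b,i_b):b\in T\}$. Fix $b_0\in T$. Given $c\in\F^{\tau}$, define $y_j\in\F^m$ by
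\[
y_j(b,n)=\mathbf{1}[b=b_0]-c_{\sigma}\mathbf{1}[n\neq j_b]\qquad\text{for }b\in\{\sigma\}\times[2u],\ n\in[q].
\]
Summing over $b$ gives
\begin{equation}\label{eq:pair}
x_i\cdot y_j=1-c\cdot d(i,j).
\end{equation}

We now choose $Z$, and a vector $c$ over each $\F\in\cF$, according to the class $\cK$.

(i) Let $p_1,\ldots,p_{\tau}$ be the primes dividing $t$, and let $u_{\sigma}$ be the least power of $p_{\sigma}$ that is at least $s$. Take $u=ts$ and $Z=\{u_{\sigma}e_{\sigma}:\sigma\in[\tau]\}$. In characteristic $p_{\sigma}$ we have $1-X_{\sigma}^{u_{\sigma}}=(1-X_{\sigma})^{u_{\sigma}}\in\mm^s$. Over $\F\in\cF$ take $c_{\sigma}=1/u_{\sigma}$.

(ii) Let $G$ be the guide matrix of \cite{PS1,PS2}, of size $\tau=t+1$, with zeros on the diagonal and ones elsewhere. Its determinant is $\pm t$ and its columns have sum $t$. Take $u=s$ and $Z=Z(G,s)$, to which Claim \ref{cl:guide} applies. Over $\F\in\cF$ take $c=(1,\ldots,1)$.

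In both cases $Z$ has order $s$ over every field in $\cK$, and $m/s$ depends only on $t$. Over every $\F\in\cF$ we have $c\cdot z=1$ for all $z\in Z$, so (\ref{eq:pair}) yields
\begin{equation}\label{eq:orth}
x_i\cdot y_i=1,\qquad x_i\cdot y_j=0\ \text{ for }i\sim j.
\end{equation}

\medskip
\textbf{B. Characteristic-dependent inequalities between distances:} Fix $s$ so large that $2^s>m$, that is, $\rho m<N$. Let $\Omega$ be a finite abelian group and let $(A_{\omega})_{\omega\in\Omega}$ be subspaces over a field in $\cK$. With $\omega$ uniform in $\Omega$, define
\[
\|g\|=\E\,\HH(A_{\omega+g}\mid A_{\omega}),\qquad g\in\Omega.
\]
The distribution of $\omega$ is invariant under translation, so $\|{-g}\|=\|g\|$ and $\|g+g'\|\leq\|g\|+\|g'\|$. Sums over $i\sim j$ will run over ordered pairs, and $N'$ is the number of these pairs.

\begin{claim}\label{cl:dist}
For arbitrary elements $\iota$ and $\pi_i$ ($i\in\Gamma$) of $\Omega$,
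\begin{multline}\label{eq:dist}
\sum_i\|\iota-2\pi_i\|+(N'+\rho N)\|\iota\|\leq\rho\|\iota\|+\sum_i\|\iota-\pi_i\|\\
+\sum_{i\sim j}\left(\|\pi_i\|+\|\pi_j\|+\|\iota-\pi_i-\pi_j\|\right)+\rho\sum_i\left(\|\pi_i\|+\|\iota-\pi_i\|\right).
\end{multline}
\end{claim}

\begin{proof}
Any three subspaces $U,V,W$ satisfy
\[
\HH(U\mid V)-\HH(W\mid V)\leq\HH(U\mid V,W)\leq\HH(U\mid W)+\HH(V\mid U)-\HH(V\mid W).
\]
Hence $\Delta(g,g')=\E\,\HH(A_{\omega+g}\mid A_{\omega+g'},A_{\omega})$ satisfies
\begin{equation}\label{eq:delta}
\|g-g'\|-\|g'\|\leq\Delta(g,g')\leq\|g\|+\|g'-g\|-\|g'\|.
\end{equation}
Fix $\omega$, and let $U_i$, $V_i$ and $W$ be the images of $A_{\omega+\pi_i}$, $A_{\omega+\iota-\pi_i}$ and $A_{\omega+\iota}$ in the quotient by $A_{\omega}$. Then
\[
\HH(U_i\mid V_i)\leq\HH(U_i\mid U_{\Gamma(i)})+\sum_{j\in\Gamma(i)}\HH(U_j\mid V_i),\qquad\HH(U_{\Gamma})\leq\HH(W)+\sum_i\HH(U_i\mid W).
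\]
Sum the first bound over $i$, apply Claim \ref{cl:graph} to the $U_i$, use the second bound, and average over $\omega$. The result is
\[
\sum_i\Delta(\pi_i,\iota-\pi_i)\leq\sum_{i\sim j}\Delta(\pi_j,\iota-\pi_i)+\rho\|\iota\|+\rho\sum_i\Delta(\pi_i,\iota).
\]
By (\ref{eq:delta}) and $\|\iota-\pi_i\|\geq\|\iota\|-\|\pi_i\|$,
\begin{align*}
\Delta(\pi_i,\iota-\pi_i)&\geq\|\iota-2\pi_i\|-\|\iota-\pi_i\|,\\
\Delta(\pi_j,\iota-\pi_i)&\leq\|\pi_i\|+\|\pi_j\|+\|\iota-\pi_i-\pi_j\|-\|\iota\|,\\
\Delta(\pi_i,\iota)&\leq\|\pi_i\|+\|\iota-\pi_i\|-\|\iota\|.
\end{align*}
Substituting these bounds gives (\ref{eq:dist}).
\end{proof}

Now regard $\iota$ and the $\pi_i$ as the basis of a free abelian group $\Lambda$. After division by $N+N'+\rho N$, Claim \ref{cl:dist} says that
\[
\sum_{g\in\Lambda}\alpha(g)\|\psi(g)\|\leq\sum_{g\in\Lambda}\beta(g)\|\psi(g)\|
\]
for every homomorphism $\psi:\Lambda\to\Omega$. Here $\alpha$ and $\beta$ are fixed nonnegative weights with finite support. The total mass of $\alpha$ is $1$, and that of $\beta$ is at least $1$.

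Matrix rank over $\F\in\cF$ violates this inequality. Let $\Theta$ be the homomorphism from $\Lambda$ to the additive group of $m\times m$ matrices over $\F$ with $\Theta(\iota)=\mathrm{Id}$ and $\Theta(\pi_i)=y_ix_i^{\top}$. By (\ref{eq:orth}), the $\Theta(\pi_i)$ are idempotents of rank one, and those of adjacent vertices have product zero in both orders. Thus $\Theta(\iota-2\pi_i)$ is its own inverse, $\Theta(\iota-\pi_i)$ has rank $m-1$, and $\Theta(\iota-\pi_i-\pi_j)$ has rank $m-2$ for $i\sim j$. So $\Theta$ takes invertible values on the support of $\alpha$, whereas
\[
\sum_g\beta(g)\rank\Theta(g)=\frac{\rho m+N(m-1)+N'm+\rho Nm}{N+N'+\rho N}=m-\frac{N-\rho m}{N+N'+\rho N}=\kappa m.
\]
The number $\kappa$ defined by the last equation lies in $(0,1)$ and does not depend on $\F$.

We enlarge this gap with tensor powers. Let $\Lambda_h=\Lambda^{\otimes h}$. Let $\alpha_h$ and $\beta_h$ be the images of the product weights under $(g_1,\ldots,g_h)\mapsto g_1\otimes\cdots\otimes g_h$. This map is additive in each factor, so we may replace $\alpha$ by $\beta$ in one factor at a time. We obtain
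\begin{equation}\label{eq:tensor}
\sum_{g\in\Lambda_h}\alpha_h(g)\|\psi(g)\|\leq\sum_{g\in\Lambda_h}\beta_h(g)\|\psi(g)\|
\end{equation}
for every homomorphism $\psi:\Lambda_h\to\Omega$. Put $r=m^h$. Kronecker products define a homomorphism $\Theta_h$ from $\Lambda_h$ to the $r\times r$ matrices over $\F$. Since their ranks multiply,
\begin{equation}\label{eq:ranks}
\rank\Theta_h(g)=r\ \text{ if }\alpha_h(g)>0,\qquad\sum_g\beta_h(g)\rank\Theta_h(g)=\kappa^hr.
\end{equation}
Each of the ranks occurring here is the same for all $\F\in\cF$.

\medskip
\textbf{C. Inequalities of width $k$:} Written in the form (\ref{eq:form}), inequality (\ref{eq:tensor}) has large terms on both sides, because each distance is a difference of ranks. We apply it along a chain of growing families, so that these differences telescope.

Let $0<\eta<1/4$, and choose $h$ with $\kappa^h\left(1+(k-1)/\eta\right)\leq\eta$. Let $|\beta_h|\geq1$ be the total mass of $\beta_h$, and put $\ell=\lceil(k-1)|\beta_h|/\eta\rceil$. Then
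\begin{equation}\label{eq:ell}
\frac{(k-1)|\beta_h|}{\ell}\leq\eta,\qquad\frac{\ell\kappa^h}{|\beta_h|}\leq\eta.
\end{equation}
Let $\Lambda^*$ be the direct sum of $k-1$ copies of $\Lambda_h$, and write $g^{(a)}$ for $g\in\Lambda_h$ placed in copy $a$. The variables are indexed by $\Omega=\Lambda^*/L\Lambda^*$, where the integer $L$ will be chosen last.

Make the following independent random choices. Take $\omega$ uniformly in $\Omega$, and $g$ with distribution $\alpha_h$. Take $v_1,\ldots,v_{\ell}\in\Lambda^*$, each of the form $(g')^{(a)}$ with $a$ uniform in $[k-1]$ and $g'$ distributed as $\beta_h/|\beta_h|$. Define
\[
Y_j=\Big\{\omega+\sum_{i\in S}v_i:S\subseteq[j]\Big\}\subseteq\Omega,\qquad Y=Y_{\ell}.
\]

\begin{claim}\label{cl:cube}
All subspaces indexed by $\Omega$ over a field in $\cK$ satisfy
\begin{equation}\label{eq:cond}
\sum_{a=1}^{k-1}\E\,\HH\left(A_{\omega+g^{(a)}}\mid A_Y\right)\leq\eta\,\E\,\HH(A_Y),
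\end{equation}
and therefore also the inequality of width $k$
\begin{equation}\label{eq:main}
\E\,\HH\left(A_{\omega},A_{\omega+g^{(1)}},\ldots,A_{\omega+g^{(k-1)}}\right)\leq(1+\eta)\,\E\,\HH(A_Y).
\end{equation}
\end{claim}

\begin{proof}
Fix $0\leq j<\ell$ and $v_1,\ldots,v_j$. Apply (\ref{eq:tensor}) to the family $\omega\mapsto A_{Y_j}$ and to each homomorphism $g\mapsto g^{(a)}$. Sum over $a$ and average over $v_1,\ldots,v_j$. As $Y_{j+1}=Y_j\cup(Y_j+v_{j+1})$, we get
\begin{align*}
\sum_a\E\,\HH\left(A_{Y_j+g^{(a)}}\mid A_{Y_j}\right)&\leq(k-1)|\beta_h|\,\E\,\HH\left(A_{Y_j+v_{j+1}}\mid A_{Y_j}\right)\\
&=(k-1)|\beta_h|\left(\E\,\HH(A_{Y_{j+1}})-\E\,\HH(A_{Y_j})\right).
\end{align*}
Since $\omega\in Y_j\subseteq Y$, the left side is at least the left side of (\ref{eq:cond}). Averaging over $j$ and using (\ref{eq:ell}) proves (\ref{eq:cond}). Inequality (\ref{eq:main}) follows because $A_{\omega}\subseteq A_Y$.
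\end{proof}

It remains to violate (\ref{eq:main}) over $\F\in\cF$. For $z=(z_1,\ldots,z_{k-1})\in\Lambda^*$, consider the $r$-dimensional subspace
\[
V_z=\left\{\left(w,\Theta_h(z_1)w,\ldots,\Theta_h(z_{k-1})w\right):w\in\F^r\right\}\subseteq(\F^r)^k,
\]
where the blocks are numbered $0,\ldots,k-1$. The space $V_z+V_{z+(g')^{(a)}}$ is the sum of $V_z$ and the image of $\Theta_h(g')$ placed in block $a$. By (\ref{eq:ranks}), the spaces $V_z,V_{z+g^{(1)}},\ldots,V_{z+g^{(k-1)}}$ therefore span $(\F^r)^k$. In the same way, the spaces indexed by $z$ plus a subset sum of $v_1,\ldots,v_{\ell}$ span at most $r+r^*$ dimensions. Here $r^*$ is the sum of $\rank\Theta_h(g')$ over the $\ell$ chosen elements $g'$. By (\ref{eq:ranks}) and (\ref{eq:ell}),
\begin{equation}\label{eq:excess}
\E\,r^*=\frac{\ell\kappa^hr}{|\beta_h|}\leq\eta r.
\end{equation}

Fix a basis of $\Lambda^*$. Let $\tilde{\omega}$ be the representative of $\omega$ with coordinates in $\{0,\ldots,L-1\}$, and put $A_{\omega}=V_{\tilde{\omega}}$. The elements $g^{(a)}$ and the subset sums of the $v_i$ range over a finite set that does not depend on $L$. Call $\omega$ \emph{interior} if adding any element of that set to $\tilde{\omega}$ keeps all coordinates in $\{0,\ldots,L-1\}$. Choose $L$ so large that $\omega$ is interior with probability at least $1-\eta/k$. The preceding computation applies to interior $\omega$, and in all cases the dimensions lie between $0$ and $kr$. Hence the left side of (\ref{eq:main}) is at least $(1-\eta)kr$, and $\E\,\HH(A_Y)\leq(1+2\eta)r$. The inequality fails by the factor
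\[
\frac{(1-\eta)k}{(1+\eta)(1+2\eta)},
\]
which exceeds $k-\varepsilon$ for small $\eta$. None of the parameters depends on $\F$. This proves Theorem \ref{thm:width}. \qed

\subsection{Proof of Theorems \ref{thm:dim} and \ref{thm:ent}}

Both theorems use one inequality, built directly from the graph of Step A with $s=\lceil\log_2(3k)\rceil$. Let $\cM$ be the set of $k\times m$ matrices with entries in $\{0,\ldots,km-1\}$, and $\cM^+$ the set of those with entries in $\{0,\ldots,km\}$. Then $|\cM^+|/|\cM|=(1+1/(km))^{km}<3$. The variables are $A_{j,M}$, for $j\in\Gamma$ and $M\in\cM^+$.

For $M\in\cM^+$ put $R(M)=\Gamma\times\{M\}$. For $M\in\cM$, $i\in\Gamma$ and $a\in[k]$, put $M^{i,a}=M+e_ax_i^{\top}\in\cM^+$, and define
\[
P(i,M)=\{(i,M^{i,a}):a\in[k]\},\qquad Q(i,M)=\{(j,M^{i,a}):j\in\Gamma(i),\ a\in[k]\}.
\]

\begin{claim}\label{cl:box}
If $Z$ has order $s$ over $\K$, the following inequality of width $k$ holds over $\K$:
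\begin{equation}\label{eq:box}
\E\,\HH\left(A_{P(i,M)}\right)\leq\E\,\HH\left(A_{Q(i,M)}\right)+\E\,\HH\left(A_{R(M')}\right).
\end{equation}
Here $(i,M)$ is uniform in $\Gamma\times\cM$ and $M'$ is uniform in $\cM^+$.
\end{claim}

\begin{proof}
Put $\nabla(i,M')=\HH(A_{i,M'}\mid A_{j,M'}:j\in\Gamma(i))$. Then
\[
\HH\left(A_{P(i,M)}\right)\leq\HH\left(A_{Q(i,M)}\right)+\sum_a\nabla(i,M^{i,a}).
\]
For fixed $i$ and $a$, the map $M\mapsto M^{i,a}$ is injective. By Claim \ref{cl:graph}, the average of the last sum is thus at most
\[
\frac{k}{N|\cM|}\sum_{M'\in\cM^+}\sum_i\nabla(i,M')\leq\frac{k\rho|\cM^+|}{N|\cM|}\,\E\,\HH\left(A_{R(M')}\right).
\]
The coefficient on the right is at most $3k2^{-s}\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Take $Z$ and $c$ as in (i) or (ii) of Step A, so that (\ref{eq:box}) holds over $\cK$. Over $\F\in\cF$, let $A_{j,M}$ be the span of $My_j\in\F^k$. We have
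\begin{equation}\label{eq:shift}
M^{i,a}y_j=My_j+(x_i\cdot y_j)e_a.
\end{equation}
By (\ref{eq:orth}), the space $A_{P(i,M)}$ contains all the vectors $e_a-e_k$, so it has dimension at least $k-1$. The spaces $A_{Q(i,M)}$ and $A_{R(M')}$ lie in the column spaces of $M$ and $M'$, so they have dimension at most $m$. Therefore (\ref{eq:box}) fails by the factor $(k-1)/(2m)$. Since $m/s$ depends only on $t$, this proves the first assertion.

For the second, suppose that (\ref{eq:form}) holds over a field $\K$. Let $f$ be the rank function of subspaces $A_i$ of $\F^k$, with $\F$ finite. Choose a basis of each $A_i$, and let $n(S)$ be the number of distinct vectors in the bases indexed by $S$. Then
\[
\log_{|\F|}(1+n(S))\leq f(S)\leq\min(n(S),k).
\]
For each $j\geq1$, the function $\min(n(S),j)$ is a positive multiple of a rank function over $\K$. To see this, replace the chosen vectors by vectors in general position in a $j$-dimensional space over a sufficiently large finite extension of $\K$, and restrict scalars.

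The function $\varphi(n)=\log_{|\F|}(1+\min(n,k))$ on $\mathbb{N}$ is concave, vanishes at $0$, and is constant for $n\geq k$. Hence it is a nonnegative combination of the functions $\min(n,j)$, $j\in[k]$, and $f'(S)=\varphi(n(S))$ satisfies (\ref{eq:form}). Concavity also gives $f'\leq f\leq\frac{k}{\varphi(k)}f'$. Therefore $\sum\alpha_Sf(S)\leq\frac{k}{\varphi(k)}\sum\beta_Sf(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
Put $\tau=\lceil s^{3/2}\rceil$. The guide is the $\tau\times\tau$ binary matrix $G$ with columns $e_{\sigma}+e_{\sigma+1}+e_{\sigma+3}$, where vectors with index greater than $\tau$ are omitted. It is triangular with determinant one. Take $u=s$ and $Z=Z(G,s)$. By Claims \ref{cl:guide} and \ref{cl:box}, inequality (\ref{eq:box}) holds over every field.

Here $m=24\tau^2s=O(s^4)$. Adjacent vertices differ in at most $3s$ coordinates, so $|\Gamma(i)|\leq m^{3s}$. Let $\theta\in(-0.7,0)$ be the real root of $1+\theta+\theta^3$, and define the $y_j$ over $\mathbb{R}$ using $c_{\sigma}=\theta^{\sigma-1}$. The vector $c$ is orthogonal to all the columns of $G$ but the last three. Its products with those have absolute value at most $2(0.7)^{\tau-3}$. By (\ref{eq:pair}),
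\[
x_i\cdot y_i=1,\qquad|x_i\cdot y_j|\leq\delta:=2s(0.7)^{\tau-3}\ \text{ for }i\sim j.
\]
Now $\log(1/\delta)$ has order $s^{3/2}$, while $\log(km^{3s})=O(s\log s)$. So $2\delta m^{3s}\leq1/k$ for large $k$.

Let $\xi$ be uniform in $\{0,1\}^k$. For a constant $\zeta\in[0,1)$, to be chosen below, define the random variables
\[
A_{j,M}=\left\lfloor\zeta+\xi^{\top}My_j\right\rfloor.
\]
By (\ref{eq:shift}), $A_{i,M^{i,a}}=A_{i,M}+\xi_a$. Thus $A_{P(i,M)}$ and $\xi_k$ together determine $\xi$, and $\HH(A_{P(i,M)})\geq k-1$. For every $M\in\cM^+$, the tuple $A_{R(M)}$ is a function of $\xi^{\top}M\in\{0,\ldots,k^2m\}^m$. Its entropy is at most $m\log_2(k^2m+1)=O(s^5)$.

Let $p(i,M)$ be the probability, over $\xi$, that $\zeta+\xi^{\top}My_j$ lies within $\delta$ of an integer for some $j\in\Gamma(i)$. Outside this event, (\ref{eq:shift}) gives $A_{j,M^{i,a}}=A_{j,M}$ for all $j\in\Gamma(i)$ and all $a$. On the event, $A_{Q(i,M)}$ takes at most $2^k$ values. Conditioning on whether it occurs, we get
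\[
\HH\left(A_{Q(i,M)}\right)\leq\HH\left(A_{R(M)}\right)+1+k\,p(i,M).
\]
The integral of $p(i,M)$ over $\zeta\in[0,1)$ is at most $2\delta m^{3s}\leq1/k$. We can therefore fix $\zeta$ so that the average of $p(i,M)$ over $(i,M)$ is at most $1/k$. The right side of (\ref{eq:box}) is then $O(\log^5k)$, and the left side is at least $k-1$.
\end{proof}

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Take the inequality of Theorem \ref{thm:width}, and let $f$ be the rank function of its counterexample over $\F$. Then
\[
\sum\alpha_Sf'(S)\leq\sum\beta_Sf'(S)\leq\sum\beta_Sf(S)\leq\frac{1}{k-\varepsilon}\sum\alpha_Sf(S).
\]
The last sum is positive, so one of its positive terms gives the required set $S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vars}]
Fix an inequality (\ref{eq:form}), on an index set $I$, that holds over $\cK$ and fails by a factor $2$ over $\cF$. For variables indexed by $I^h$, consider
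\[
\sum_{S_1,\ldots,S_h}\alpha_{S_1}\cdots\alpha_{S_h}\HH(A_{S_1\times\cdots\times S_h})\leq\sum_{S_1,\ldots,S_h}\beta_{S_1}\cdots\beta_{S_h}\HH(A_{S_1\times\cdots\times S_h}).
\]
When all the sets but one are fixed, $\HH(A_{S_1\times\cdots\times S_h})$ is a rank function of the remaining one. Replacing $\alpha$ by $\beta$ in one factor at a time proves this inequality over $\cK$. On the tensor products of the subspaces in the original counterexample, the dimensions multiply, so it fails by a factor $2^h$. Take the largest $h$ with $|I|^h\leq n$ and leave the other variables unused.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:metric}]
Use case (ii) with $t=p$ and $\F=\F_p$. Take the largest $h$ with $r=m^h\leq n$. Let $\Omega$ be the group of $r\times r$ matrices over $\F_p$, padded with zeros to size $n\times n$. Let $A_U$ be the graph of the linear map $\Psi(U)$, so that $\HH(A_U\mid A_{U'})=\rank(\Psi(U)-\Psi(U'))$. Inequality (\ref{eq:tensor}) with $\psi=\Theta_h$, together with (\ref{eq:ranks}), gives $r\leq D\kappa^hr$. Hence $D\geq\kappa^{-h}$, where $\kappa<1$ and $m$ depend only on $p$.
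\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:index}]
Run Step C with $k=2$, and put $\omega'=\omega+g^{(1)}$. Call a pair $(\omega',Y)$ \emph{good} if it arises from an outcome in which $\omega$ is interior and $r^*\leq4\eta r$. This notion does not depend on $\F\in\cF$. By (\ref{eq:excess}) and Markov's inequality, the random pair is good with probability at least $1/2$. For a good pair, the counterexample in $\F^{2r}$ satisfies
\[
\HH(A_{\omega'}\mid A_Y)\geq2r-(1+4\eta)r=(1-4\eta)r>0.
\]
In particular $\omega'\notin Y$.

Take one message for each good pair. The receiver of $(\omega',Y)$ knows all the other messages except those whose pair has its first entry in $Y$.

Over $\F\in\cF$, identify the message space of $(\omega',Y)$ with a subspace of $A_{\omega'}$ that has dimension $\lceil(1-4\eta)r\rceil$ and meets $A_Y$ trivially. Broadcast the sum of all the messages in $\F^{2r}$. The receiver subtracts those it knows, and decodes by reducing modulo $A_Y$. The broadcast rate is at most $2/(1-4\eta)$.

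Over $\K\in\cK$, a linear code broadcasts the sum of the images of the messages under linear maps $\phi_{\omega',Y}:\K^{r'}\to\K^{r''}$. Let $A_{\omega'}$ now be the sum of the images of the maps with first index $\omega'$, or zero if there are none. For a good pair, $A_Y$ is the sum of the images belonging to the other messages that its receiver does not know. Decoding is possible only if $\phi_{\omega',Y}$ is injective modulo $A_Y$, so $\HH(A_{\omega'}\mid A_Y)\geq r'$. Then (\ref{eq:cond}) gives $r'/2\leq\eta r''$, and the broadcast rate is at least $1/(2\eta)$. A sufficiently small $\eta$ completes the proof.
\end{proof}

\begin{rem}
Three questions remain open here. We do not determine the best exponent in Corollary \ref{cor:vars}. The upper bound in Theorem \ref{thm:dim} needs $\F$ to be finite, and we do not know whether a factor of order $k$ is possible in dimension $k$ over every infinite field in $\cF$. For entropies, a polylogarithmic gap remains between Theorem \ref{thm:ent} and the upper bound $k$.
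\end{rem}

\end{document}
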